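# Exact exponents of random hashing of i.i.d. sources against no-signalling adversaries via analytic smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Against classical or quantum side information, universal hashing extracts a key from an i.i.d. source at the rate of the conditional entropy. We treat side information in an arbitrary finite-dimensional convex state space, and allow every joint measurement that gives valid probabilities on product states. This covers i.i.d. Bell boxes attacked by an adversary limited only by no-signalling among all parties and all rounds. At every positive key rate, we determine the exact exponent of the expected $L_1$ distinguishability for uniformly random hash functions and for uniformly random linear hash functions. Every universal$_2$ ensemble achieves at least the first exponent, and every dual universal$_2$ ensemble at least the second. Both exponents are given by single-copy variational formulas, in which the Rényi entropy of order 2 is smoothed along analytic discs.

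For isotropic CHSH boxes with value strictly between 2 and 4, the rate of random hashing is strictly below the min-entropy, so the leftover hash lemma fails. This rate is positive exactly when the value exceeds $8-4\sqrt2$. The rate of random linear hashing lies strictly between the min-entropy and the rate against individual attacks.

## I. Introduction

### A. Overview

Privacy amplification turns a partly secret random variable into a secret key by hashing it. For classical and quantum side information, the leftover hash lemma bounds the leak after universal$_2$ hashing in terms of the Rényi entropy of order 2 [2], [3]. Hayashi [1] smoothed this entropy to bound the exponential decay rate of the leak for i.i.d. quantum sources. He obtained the same bounds for the dual universal$_2$ hash functions of [4]. Dupuis [5] improved the exponent, and his exponent was recently shown to be exact for sufficiently independent random hashing [6], [7]. In quantum theory, both classes of hash functions achieve the conditional von Neumann entropy as their key rate.

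Key distribution based on Bell inequalities can also be secure against an adversary, Eve, who is limited only by no-signalling [8]. In that setting, to our knowledge, even the key rate of hashing has been unknown.

The basic example consists of $n$ independent CHSH boxes, each of which loses the game with probability $\delta<1/4$. No signalling is allowed among their $2n$ interfaces and Eve. Masanes [9] showed that random hashing achieves the rate $\log2-2\log(1+4\delta)$; see also [10]. Hänggi, Renner and Wolf [11] showed that random linear hashing achieves the min-entropy
$$H_{\min}=\log2-\log(1+4\delta).$$
The best attack on a single box [12] leaves the larger conditional entropy
$$H_{\rm ind}=(1-4\delta)\log2 .$$

In classical and quantum theory, smoothing closes the gap between the min-entropy and the conditional entropy. It relies on typical sets or spectral projections of Eve's system, and neither is available here.

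### B. Main results

We smooth in a different way. We replace the source $\rho$ by a polynomial $g(z)$ with values in the complexified space of sources and with $g(0)=\rho$. Then $\rho^{\otimes n}$ is the average of $g(z)^{\otimes n}$ over the unit circle. At each point of the circle we use whichever hashing bound is best there.

Our main result is that this method gives the exact exponent (Theorem 7). It holds for every finite-dimensional state space, every i.i.d. source and every positive rate, for both random functions and random matrices.

When the state space is a polytope, as it is for Bell boxes, we also obtain threshold rates $H^{\rm U}$ for random functions and $H^{\rm D}$ for random matrices (Theorem 8). Below its threshold, the expected leak of each ensemble is exponentially small. Above it, the leak is bounded away from zero for random functions, and is at least inverse polynomial for random matrices.

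For i.i.d. CHSH boxes with $0<\delta<1/4$, we prove (Theorem 11)
$$H^{\rm U}<H_{\min}<H^{\rm D}<H_{\rm ind}.$$
Thus the two classes of hash functions in [1] guarantee different key rates against a no-signalling adversary. Universal$_2$ hashing can fail below the min-entropy. Dual universal$_2$ hashing exceeds the rate of [11]. Joint attacks lower both rates strictly below the value for individual attacks.

**Table I. Summary of results.**

| Setting | Universal$_2$ | Dual universal$_2$ |
|---|---|---|
| Finite-length bound, every ensemble in the class | Theorem 4 | Theorem 4 |
| Exact exponent, uniformly random ensemble | Theorem 7, Proposition 9 | Theorem 7 |
| Threshold rate, polytopes | Theorem 8 | Theorem 8 |
| Achievable rate with error correction | – | Corollary 10 |
| CHSH boxes | Theorem 11 | Theorem 11 |

### C. Relation with earlier work

As in [9]–[11], signalling between rounds is forbidden. Without such a condition privacy amplification is impossible [13]. Unlike [9]–[11], we assume that the honest parties' statistics are i.i.d., and we do not treat parameter estimation. Eve's joint attack is arbitrary. Our converses concern the two uniformly random ensembles. They identify the best guarantee valid for each whole class, and do not exclude better hash functions tailored to one source.

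Fitzi et al. [14] showed that the local part of several boxes can exceed the product of their local parts, which is an earlier advantage of joint attacks. Signed decompositions appear in [9]–[11], and our Fourier bound is the XOR argument of [11]. In quantum theory, Dupuis [5] used complex interpolation, and Regula and Tomamichel [15] smoothed over non-positive operators. Tensor norms for general state spaces are treated in [16].

Our converse uses Poletsky's theorem on analytic discs [17] and Hörmander's estimate [18], in a quantitative form of Siciak's polynomial approximation [19]. Eve's random observable is of Salem–Zygmund type [20]. For random matrices we combine Möbius inversion over subspaces, as in [21], with Edmonds' matroid theorems [22].

### D. Organization

Section II defines the model and the smoothing. Section III gives moment bounds for hash functions, and Section IV derives finite-length bounds from them. Section V determines the exponents and rates. Section VI adds error correction, and Section VII treats CHSH boxes. Two technical lemmas are proved in the appendices. Logarithms are natural.

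## II. Preparation

### A. Side information and the security criterion

Let $V$ be a finite-dimensional real vector space. Eve's state space is a compact convex set $K\subset V$ that spans $V$ and lies in a hyperplane $\{u=1\}$, where $u\in V^*$.

A *source* is a family $\rho=(\rho_a)_{a\in\mathcal A}$ with $\rho_a=P_A(a)\omega_a$, where $P_A$ is a distribution and $\omega_a\in K$. Put $q=|\mathcal A|\ge2$. For $a\in\mathcal A^n$, write $\rho_a=\rho_{a_1}\otimes\cdots\otimes\rho_{a_n}$.

A *product state* is a tensor $x=x_1\otimes\cdots\otimes x_n$ with all $x_i\in K$. Eve may measure every two-outcome observable $w\in(V^*)^{\otimes n}$ that satisfies $|w(x)|\le1$ on product states. On the complexification of $V^{\otimes n}$, define
$$\|y\|=\inf\Big\{\sum_j|t_j| : y=\sum_jt_jx^{(j)},\ t_j\in\mathbb C,\ x^{(j)}\text{ product states}\Big\}.$$
For real $y$ the coefficients may be taken real. Duality then shows that $\|y\|$ is the maximum of $w(y)$ over Eve's observables.

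For a hash function $f$ from $\mathcal A^n$ to a set of size $M$, put $\xi_{a,b}=1[f(a)=b]-1/M$. The $L_1$ distinguishability, which we also call the *leak*, is
$$d_1'(f)=\sum_b\Big\|\sum_a\xi_{a,b}\,\rho_a\Big\|\le2 .$$
This is the composable criterion of [9]–[11]. The distinguisher sees $f$ and the key before it measures.

### B. No-signalling boxes

Let $P(o|i)$ be a no-signalling box with finitely many joint inputs $i$ and outputs $o$. Let $W$ be the space of real arrays that satisfy the linear no-signalling equations and vanish wherever $P$ does.

A measurement by Eve splits $P^{\otimes n}$ into nonnegative arrays that are no-signalling at every interface of every round. These are the nonnegative elements of $W^{\otimes n}$. The splittings into two parts are therefore $(P^{\otimes n}\pm w)/2$, where $w\in W^{\otimes n}$ and $|w|\le P^{\otimes n}$ entrywise.

This is the model above with $V=W^*$ and $u=P$. The set $K$ is the convex hull of the finitely many functionals $Q\mapsto Q(o|i)/P(o|i)$ with $P(o|i)>0$. If $A$ is a function of the outputs at a fixed input, then $\rho_a(Q)$ is the weight that $Q$ gives to $A=a$.

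### C. Information quantities

We treat two cases in parallel, indexed by $\star\in\{{\rm U},{\rm D}\}$ for universal and dual universal hashing. In case D we assume $\mathcal A=\mathbb F_q$. We fix a nontrivial additive character $\chi$ and put $\hat m(c)=\sum_am(a)\chi(c\cdot a)$.

On $\mathbb C^{\mathcal A^n}$ we use the usual norms $\|m\|_1$ and $\|m\|_2$, and in case D also
$$\|m\|_F=q^{-n}\sum_c|\hat m(c)| .$$
Let $\mathcal S=\mathbb C^{\mathcal A}\otimes V$, so that $\rho\in\mathcal S$. For $\bullet\in\{1,2,F\}$, define a norm on $\mathcal S^{\otimes n}$ by
$$N_\bullet(v)=\inf\Big\{\sum_j\|m_j\|_\bullet : v=\sum_jm_j\otimes x^{(j)},\ x^{(j)}\text{ product states}\Big\}.$$
These norms satisfy $N_\bullet(v\otimes v')\le N_\bullet(v)N_\bullet(v')$, $N_2\le N_1$ and $N_1(\rho)=1$. When $K$ is a simplex, $-2\log N_2(\rho)$ is Arimoto's conditional Rényi entropy of order 2.

For $R\ge0$, define functions on the single-copy space $\mathcal S$ by
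$$N_R^{\rm U}=\min\{N_1,\ e^{R/2}N_2\},\qquad N_R^{\rm D}=\min\{N_1,\ e^{R/2}N_2,\ e^RN_F\}.$$
Their *analytic smoothings* are
$$\Psi_R^\star(v)=\inf\Big\{\max_{|z|=1}N_R^\star(g(z)) : g:\mathbb C\to\mathcal S\text{ polynomial},\ g(0)=v\Big\}.\tag{1}$$
Finally, set
$$e^\star(R)=-\log\Psi_R^\star(\rho),\qquad H^\star=\inf\{R\ge0:e^\star(R)=0\}.$$

Constant polynomials show that $e^\star\ge0$. At $R=\log q$ we have $|\sum_au(v_a)|\le N_R^\star(v)$, so the maximum principle gives $e^\star(\log q)=0$. Hence $H^\star\le\log q$. Also $H^{\rm U}\le H^{\rm D}$.

**Lemma 1.** Write $\Psi_R=\Psi_R^\star$.

1. We have $\Psi_R(\lambda v)=|\lambda|\Psi_R(v)$ and $\Psi_R\le N_R^\star$. The function $\Psi_R$ is Lipschitz and is bounded below by a positive multiple of a norm, uniformly for bounded $R$.
2. If $R'\le R$, then $\Psi_{R'}\le\Psi_R\le e^{R-R'}\Psi_{R'}$.
3. The function $\log\Psi_R$ is plurisubharmonic.

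*Proof.* Put $N=N_R^\star$. Homogeneity and item 2 are inherited from $N$. Replacing $g$ by $g+v'-v$ transfers the Lipschitz bound of $N$ to $\Psi_R$. The lower bound follows from the maximum principle.

Poletsky's theorem [17] states the following for every upper semicontinuous $\varphi:\mathbb C^d\to[-\infty,\infty)$. The function
$$v\mapsto\inf_g\int_0^{2\pi}\varphi(g(e^{i\vartheta}))\frac{d\vartheta}{2\pi}$$
is plurisubharmonic or identically $-\infty$. Here $g$ ranges over maps holomorphic near the closed unit disc with $g(0)=v$.

For $\varphi=\log N$, this function is clearly at most $\log\Psi_R$. For the reverse inequality, take such a $g$ and $\eta>0$. Choose a scalar polynomial $h$ with $|\operatorname{Re}h-\log(N(g)+\eta)|\le\eta$ on the circle. Then $ge^{h(0)-h}$ takes the value $v$ at $0$, and on the circle
$$\log N(ge^{h(0)-h})\le\int_0^{2\pi}\log(N(g)+\eta)\frac{d\vartheta}{2\pi}+2\eta .$$
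Truncate its Taylor series and let $\eta\to0$. ∎

## III. Ensembles of hash functions

### A. Two classes of ensembles

An ensemble is *universal$_2$* if $\Pr[f(a)=f(a')]\le1/M$ whenever $a\ne a'$.

Now let $f(a)=Fa$, where $F$ is a random $\ell\times n$ matrix over $\mathbb F_q$ and $M=q^\ell$. For $\varepsilon\ge1$, we call this ensemble *$\varepsilon$-almost dual universal$_2$* if
$$\mathrm E\,\#\{y\ne0:F^{\mathsf T}y=c\}\le\varepsilon Mq^{-n}\qquad\text{for all }c\in\mathbb F_q^n .$$
For matrices of rank $\ell$, this is the definition in [1], [4].

The *reference ensemble* is the uniformly random function in case U and the uniformly random matrix in case D. Both have collision probability exactly $1/M$. The second is dual universal$_2$ with $\varepsilon=1$.

For any ensemble, define a seminorm on $\mathcal S^{\otimes n}$ by
$$\Delta(v)=\mathrm E\sum_b\Big\|\sum_a\xi_{a,b}v_a\Big\|.$$
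Then $\Delta(\rho^{\otimes n})=\mathrm E\,d_1'(f)$.

**Lemma 2.** Every ensemble satisfies $\Delta\le2N_1$. A universal$_2$ ensemble satisfies $\Delta\le\sqrt{2M}\,N_2$. An $\varepsilon$-almost dual universal$_2$ ensemble satisfies $\Delta\le\sqrt{\varepsilon M}\,N_2$ and $\Delta\le\varepsilon MN_F$.

*Proof.* By the triangle inequality it suffices to treat $v=m\otimes x$, for which $\Delta(v)\le\mathrm E\sum_b|\sum_a\xi_{a,b}m(a)|$. The first bound follows from $\sum_b|\xi_{a,b}|\le2$.

The matrix
$$G_{aa'}=\mathrm E\sum_b\xi_{a,b}\xi_{a',b}=\Pr[f(a)=f(a')]-1/M\tag{2}$$
is positive semidefinite, and its diagonal entries are at most 1. For a universal$_2$ ensemble its other entries are nonpositive. Writing $|m|$ for the entrywise modulus, we get
$$m^*Gm\le m^*Gm+|m|^{\mathsf T}G|m|\le2\|m\|_2^2 .$$
The Cauchy–Schwarz inequality gives the second bound.

For a linear hash function,
$$\sum_a\xi_{a,b}m(a)=\frac1M\sum_{y\ne0}\chi(-y\cdot b)\,\hat m(F^{\mathsf T}y).$$
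The sum of the moduli over $b$ is at most $\sum_{y\ne0}|\hat m(F^{\mathsf T}y)|$. By Parseval's identity, it is also at most $(\sum_{y\ne0}|\hat m(F^{\mathsf T}y)|^2)^{1/2}$. Taking expectations gives the last two bounds. ∎

### B. High moments of the reference ensembles

Call a function $h:\mathcal A^n\to\mathbb C$ *$L$-bounded* if
$$\|h\|_\infty\le1,\qquad\|h\|_2^2\le L,\qquad\text{and, in case D only,}\quad\|\hat h\|_\infty\le L .$$

**Lemma 3.** Let $k\ge2$ be even, $L\ge1$ and $M\ge Lq^{3k}$. For the reference ensemble and every $L$-bounded $h$,
$$\frac1M\sum_b\mathrm E\Big|\sum_a\xi_{a,b}h(a)\Big|^k\le2^k .$$

The proof is in Appendix A.

## IV. Security bounds: finite-length case

### A. Upper bound

**Theorem 4.** Let $M\le e^{nR}$. Every universal$_2$ ensemble satisfies
$$\mathrm E\,d_1'(f)\le2e^{-ne^{\rm U}(R)} .$$
Every $\varepsilon$-almost dual universal$_2$ ensemble satisfies
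$$\mathrm E\,d_1'(f)\le2\varepsilon\,e^{-ne^{\rm D}(R)} .$$

*Proof.* Put $\varepsilon=1$ in case U. Lemma 2 gives $\Delta(v^{\otimes n})\le2\varepsilon N_R^\star(v)^n$ for all $v\in\mathcal S$. For a polynomial $g$ with $g(0)=\rho$, the mean value property gives
$$\rho^{\otimes n}=\int_0^{2\pi}g(e^{i\vartheta})^{\otimes n}\frac{d\vartheta}{2\pi}.$$
Apply the seminorm $\Delta$ and take the infimum over $g$. ∎

### B. Lower bound

In this subsection $K$ is a polytope with $\nu$ vertices.

A linear functional $\phi$ on $\mathcal S^{\otimes n}$ has the form $\phi(v)=\sum_a\phi_a(v_a)$. For a product state $x$, write $\phi_x$ for the function $a\mapsto\phi_a(x)$. We call $\phi$ a *witness of size $L$* if $\phi_x$ is $L$-bounded for every product $x$ of vertices. Its *value* is $|\phi(\rho^{\otimes n})|$, which is at most 1.

A witness gives Eve an attack.

**Lemma 5.** Suppose there is a witness of size $L\ge1$ and value $\gamma$. If $k\ge2$ is even and $M\ge Lq^{3k}$, then the reference ensemble satisfies
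$$\mathrm E\,d_1'(f)\ge(\gamma/4)^{k/(k-1)}\,(2M\nu^n)^{-1/(k-1)} .$$

*Proof.* Put $w_b=\sum_a\xi_{a,b}\phi_a$. Let $Z$ be the maximum of $|w_b(x)|$ over all $b$ and all products $x$ of vertices. Lemma 3 gives $\mathrm EZ^k\le2^kM\nu^n$.

Let
$$T=\sum_bw_b\Big(\sum_a\xi_{a,b}\rho_a\Big).$$
Then $|T|\le Z\,d_1'(f)$. By (2), $\mathrm ET=(1-1/M)\phi(\rho^{\otimes n})$. Hölder's inequality and $d_1'\le2$ now give
$$\frac\gamma2\le\mathrm E[Z\,d_1']\le2(2M\nu^n)^{1/k}(\mathrm E\,d_1')^{(k-1)/k}.\qquad∎$$

The next lemma says that whenever analytic smoothing cannot make the bound small, a witness exists.

**Lemma 6.** For every $R_0$ there is a constant $C$, depending only on $K$, $\rho$ and $R_0$, with the following property. For all $n\ge2$ and $0\le R\le R_0$, there is a witness on $n$ copies of size $e^{nR}$ and value at least $n^{-C}e^{-ne^\star(R)}$.

The proof is in Appendix B.

## V. Secret key generation with no error: asymptotic case

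For $R>0$, let $M_n$ be the largest power of $q$ not exceeding $e^{nR}$. Let $d_n^\star(R)$ be the expected leak of the reference ensemble with $M_n$ outputs.

### A. Exact exponents

**Theorem 7.** For every finite-dimensional state space $K$, every source $\rho$, every $R>0$ and both cases $\star$,
$$\lim_{n\to\infty}-\frac1n\log d_n^\star(R)=e^\star(R).$$

*Proof.* Theorem 4 gives the lower bound on the exponent.

For the upper bound, first let $K$ be a polytope. Put
$$k=2\lceil\sqrt n\rceil,\qquad R'=R-\frac{(3k+1)\log q}{n}.$$
For large $n$ we have $R'\ge0$ and $M_n\ge e^{nR'}q^{3k}$. By Lemma 6 and item 2 of Lemma 1, there is a witness of size $e^{nR'}$ and value at least $n^{-C}q^{-3k-1}e^{-ne^\star(R)}$. Lemma 5 then yields
$$d_n^\star(R)\ge e^{-ne^\star(R)-O(\sqrt n)} .$$

For general $K$ and $\eta>0$, choose a polytope $K'\subset K$ that contains every $\omega_a$ and satisfies $K\subset(1+\eta)\operatorname{conv}(K'\cup-K')$. Replacing $K$ by $K'$ multiplies the leak by at most $(1+\eta)^n$. It does not decrease any $N_\bullet$, so it does not increase $e^\star(R)$. The upper limit in the theorem is therefore at most $e^\star(R)+\log(1+\eta)$. Let $\eta\to0$. ∎

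### B. Key rates

**Theorem 8.** Let $K$ be a polytope.

1. If $0<R<H^\star$, then $d_n^\star(R)$ decays exponentially.
2. If $R>H^\star$, then $d_n^\star(R)\ge n^{-C}$ for some $C$ and all large $n$.
3. If $R>H^{\rm U}$, then $\liminf_nd_n^{\rm U}(R)>0$.

*Proof.* Item 1 follows from Theorem 4.

Suppose that $0\le R'<R$ and that there are witnesses of size $e^{nR'}$ with values $\gamma_n$. In Lemma 5 we can then take $k$ proportional to $n$. This gives
$$d_n^\star(R)\ge c\,\gamma_n^2\tag{3}$$
for some $c>0$ and all large $n$. Taking $H^\star<R'<R$ and using Lemma 6 proves item 2.

For item 3, choose $R'<R$ and $0<\theta<1$ such that $R''=(1-\theta)R'>H^{\rm U}$. Put $\eta=8^{-1/\theta}$. Let $\gamma_n$ be the largest value of a witness of size $e^{nR'}$. By (3), it suffices to show that $\gamma_n>\eta$ for every $n$.

The dual norms of $N_1$ and $N_2$ are $\max_x\|\phi_x\|_\infty$ and $\max_x\|\phi_x\|_2$. Hence
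$$\gamma_n=\min\{N_1(v)+e^{nR'/2}N_2(v') : v+v'=\rho^{\otimes n}\}.$$
Suppose $\gamma_n\le\eta$. A minimizing pair satisfies
$$N_2(v)\le N_1(v)\le\eta,\qquad N_1(v')\le2,\qquad N_2(v')\le\eta e^{-nR'/2}.$$
Expand $\rho^{\otimes nj}=(v+v')^{\otimes j}$ into $2^j$ terms. A term with at least $\theta j$ factors $v$ has $N_1\le\eta^{\theta j}2^j=4^{-j}$. Every other term has $N_2\le4^{-j}e^{-njR''/2}$.

So every witness on $nj$ copies of size $e^{njR''}$ has value at most $2^{-j}$. Since $e^{\rm U}(R'')=0$, this contradicts Lemma 6 for large $j$. ∎

*Remark.* A hash function tailored to the source can exceed both rates. Take the uniform distribution on the four vertices $\omega_a=(1,\pm1,\pm1)$ of a square, labelled by $\mathbb F_4$. The functionals $\phi_a=\frac13\langle\omega_a,\cdot\rangle$ form a witness of size $4/3$ and value 1. Its tensor powers give $H^{\rm D}\le\log(4/3)$. However, the product of the two signs is a perfect key bit.

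### C. Expression by Rényi entropies

In case U the exponent takes a familiar form. For $0\le\theta\le1$, let $N_{[\theta]}$ be the complex interpolation norm between $N_1$ and $N_2$. That is, $N_{[\theta]}(v)$ is the infimum of
$$\sup_{y\in\mathbb R}\max\{N_1(G(iy)),\,N_2(G(1+iy))\}$$
over bounded continuous maps $G$ on the strip $0\le\operatorname{Re}z\le1$ that are holomorphic inside and satisfy $G(\theta)=v$. Its dual norm is the interpolation norm between the dual norms [23, Section 4.5].

For $0<t\le1/2$, define $H_{1/(1-t)}=-t^{-1}\log N_{[2t]}(\rho)$. For a simplex these are Arimoto's conditional Rényi entropies.

**Proposition 9.** We have
$$e^{\rm U}(R)=\sup_{0\le t\le1/2}t\,\big(H_{1/(1-t)}-R\big),$$
where the term at $t=0$ is zero.

*Proof.* We must show that $\Psi_R^{\rm U}(\rho)=\inf_\theta e^{\theta R/2}N_{[\theta]}(\rho)$. The inequality $\le$ is the three lines theorem applied to the subharmonic function $\log\Psi_R^{\rm U}(G(z))$.

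Conversely, let $g$ be a polynomial with $g(0)=\rho$ and $N_R^{\rm U}(g)\le\lambda$ on the circle. Let $I$ be the part of the circle where $e^{R/2}N_2(g)\le\lambda$, and let $\theta$ be its normalized measure. We claim that $e^{\theta R/2}N_{[\theta]}(\rho)\le\lambda$. For $\theta\in\{0,1\}$ this is the maximum principle.

Otherwise, let $\sigma$ be holomorphic in the disc, with $\sigma(0)=\theta$ and with real part equal to the Poisson extension of $1_I$. Take a bounded map $\Phi$ from the strip to $\mathcal S^*$, continuous and holomorphic inside, whose respective dual norms on the two boundary lines are at most 1. The function
$$z\mapsto e^{R\sigma(z)/2}\,\Phi(\sigma(z))(g(z))$$
is bounded and holomorphic. Its boundary values have modulus at most $\lambda$ almost everywhere. Evaluating it at $0$ and taking the supremum over $\Phi$ proves the claim. ∎

## VI. Secret key generation with error correction

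Suppose that Bob holds classical variables $B_1,\dots,B_n$ with a finite alphabet, and that the pairs $(A_i,B_i)$ are i.i.d.

**Corollary 10.** Let $\mathcal A=\mathbb F_q$. Every key rate $0<R<H^{\rm D}-H(A|B)$ is achievable by one-way public communication, with exponentially small disagreement probability and leak.

*Proof.* Choose $R_1>H(A|B)$ with $R+R_1<H^{\rm D}$. Alice applies a uniformly random matrix of rate $R+R_1$. She publishes a part $S$ of the output, of rate $R_1$, and keeps the rest as the key. Bob recovers $A^n$ from $S$ and $B^n$ with exponentially small error probability [24].

By the triangle inequality, the leak of the key given $S$ is at most the leak of the whole output plus the leak of $S$. This sum is at most twice the leak of the whole output, and Theorem 4 applies. ∎

## VII. Application to CHSH boxes

### A. Comparison of the rates

Let $0<\delta<1/4$. The inputs $i,j$ and the outputs $a,a'$ are bits, and
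$$P(aa'|ij)=\begin{cases}(1-\delta)/2&\text{if }a\oplus a'=ij\quad\text{(winning entries)},\\ \delta/2&\text{otherwise}\quad\text{(losing entries)}.\end{cases}$$
The CHSH value is $4-8\delta$. The raw key is Alice's output at $i=0$. Below, $D$ denotes the binary relative entropy.

**Theorem 11.** For i.i.d. copies of this box, the following hold.

1. $H^{\rm U}>0$ if and only if $\delta<(\sqrt2-1)/2$.
2. $H^{\rm U}\le(1-2\delta)H_{\rm ind}<H_{\min}$.
3. $H_{\min}<H_{\min}+D\big(\delta\,\big\|\,\tfrac{2\delta}{1+4\delta}\big)\le H^{\rm D}\le(1-\delta/2)H_{\rm ind}$.

At rates above the upper bounds in items 2 and 3, the expected leak of the corresponding reference ensemble stays bounded away from zero.

At Tsirelson's bound, $\delta=(2-\sqrt2)/4$, the values in bits are
$$0<H^{\rm U}\le0.293,\qquad H_{\min}\approx0.335,\qquad0.342\le H^{\rm D}\le0.384,\qquad H_{\rm ind}\approx0.414 .$$
The next three subsections prove the theorem.

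### B. Rates above the min-entropy

For $Q\in W$, let $\alpha_i=\sum_{a,a'}(-1)^aQ(aa'|ij)$ and $\alpha_j'=\sum_{a,a'}(-1)^{a'}Q(aa'|ij)$. The identity
$$\alpha_0+\alpha_0'=(\alpha_0'-\alpha_1)+(\alpha_1+\alpha_1')+(\alpha_0-\alpha_1')$$
reads
$$\begin{aligned}Q(00|00)-Q(11|00)={}&Q(10|10)-Q(01|10)+Q(00|11)-Q(11|11)\\&+Q(01|01)-Q(10|01).\end{aligned}\tag{4}$$
All six entries on the right are losing entries.

Split $\rho=\rho^++\rho^-$, where $\rho_a^+(Q)=Q(a,a|00)$ and $\rho_a^-(Q)=Q(a,a\oplus1|00)$. Then $N_1(\rho^+)\le1-\delta$ and $N_1(\rho^-)\le\delta$. By (4), $\|\rho_0^+-\rho_1^+\|\le3\delta$. Since $N_F(v)\le\frac12(\|v_0+v_1\|+\|v_0-v_1\|)$, we get
$$N_F(\rho^+)\le\frac{1+2\delta}2,\qquad N_F(\rho^-)\le\delta .\tag{5}$$

Put $\delta'=2\delta/(1+4\delta)>\delta$, and take $\delta<\tau<\delta'$. Expand $(\rho^++\rho^-)^{\otimes n}$. Use the $N_1$ bound of Lemma 2 on the terms with more than $\tau n$ factors $\rho^-$, and the $N_F$ bound on the others. The Chernoff bound gives
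$$\mathrm E\,d_1'\le2e^{-nD(\tau\|\delta)}+\varepsilon M\,e^{-n[H_{\min}+D(\tau\|\delta')]}$$
for every $\varepsilon$-almost dual universal$_2$ ensemble. Letting $\tau\downarrow\delta$ and using Theorem 7 proves the lower bound in item 3.

### C. Noise threshold of random hashing

If $N_2(\rho)<1$, then $H^{\rm U}>0$ by (1). If $N_2(\rho)=1$, duality gives a one-copy witness of size 1 and value 1. Its tensor powers and (3) then give $H^{\rm U}=0$.

After taking real parts, such a witness is a pair $Q_0,Q_1\in W$ with
$$Q_0^2+Q_1^2\le P^2\ \text{entrywise},\qquad\rho_0(Q_0)+\rho_1(Q_1)=1.\tag{6}$$
Condition (6) forces
$$Q_c(aa'|0j)=1[a=c]\,P(aa'|0j).\tag{7}$$
Apply (4) to $Q=Q_0-Q_1$, which satisfies $|Q|\le\sqrt2P$. This gives $1-\delta\le2\sqrt2\,\delta+\delta$, that is, $\delta\ge(\sqrt2-1)/2$.

Conversely, assume this inequality. Define $Q_c$ by (7) and by
$$Q_c(aa'|1j)=\frac14\,1[a\oplus a'=j]+(-1)^{c+a'}\frac{1-2\delta}8 .$$
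Bob's marginal is $\frac14(1+(-1)^{c+a'}(1-2\delta))$ for both values of $i$, and Alice's marginal does not depend on $j$. So $Q_c\in W$.

At $i=0$, the inequality in (6) holds with equality. At $i=1$, it reads $(1-2\delta)^2\le8\delta^2$ on losing entries and $3-12\delta+4\delta^2\ge0$ on winning entries. Both hold, which proves item 1.

*Remark.* In this range even a one-bit key leaks. For a Boolean function $f$, put $w=\sum_a(-1)^{f(a)}Q_{a_1}\otimes\cdots\otimes Q_{a_n}$. It takes the value 1 on $\sum_a(-1)^{f(a)}\rho_a$. By Hoeffding's inequality and a union bound, $|w|\le\sqrt{6n}\,P^{\otimes n}$ except for a fraction at most $2\cdot16^ne^{-3n}$ of all $f$. So almost every Boolean function has leak at least $1/\sqrt{6n}$, whereas parity has leak at most $(4\delta)^n$.

### D. Joint attacks

**Lemma 12.** Let $K$ be a polytope, and let $\phi(\zeta)\in\mathcal S^*$ be a polynomial in $\zeta$. Suppose that every vertex $x$ satisfies

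- (a) $\|\phi(\zeta)_x\|_\infty\le1$ for $|\zeta|=1$;
- (b) $\|\phi(\zeta)_x\|_2\le1$ for $|\zeta|=2^{-1/2}$;
- (c) in case D, $\|\widehat{\phi(\zeta)_x}\|_\infty\le1$ for $|\zeta|=1/2$.

Suppose also that $\psi(\zeta)=\phi(\zeta)(\rho)$ satisfies $\psi(1)=1$ and $\psi'(1)=s\ge0$. Then $\liminf_nd_n^\star(R)>0$ for every $R>s\log2$. In particular, $H^\star\le s\log2$.

*Proof.* Let $\Phi_l$ be the coefficient of $\zeta^l$ in $\phi(\zeta)^{\otimes n}$. Put $l_0=\lfloor sn\rfloor$ and $J=\lceil n^{2/3}\rceil$. With the Fejér kernel $\mathcal F_J\ge0$, define
$$\Phi=\sum_l\Big(1-\frac{|l-l_0|}J\Big)_+\Phi_l=\int_{-\pi}^{\pi}\phi(e^{i\vartheta})^{\otimes n}e^{-il_0\vartheta}\mathcal F_J(\vartheta)\frac{d\vartheta}{2\pi}.$$
The integral and (a) give $\|\Phi_x\|_\infty\le1$. Cauchy's estimate on the other two circles gives $\|(\Phi_l)_x\|_2\le2^{l/2}$ and, in case D, $\|\widehat{(\Phi_l)_x}\|_\infty\le2^l$. So $\Phi$ is a witness of size $J^22^{l_0+J}=2^{sn+o(n)}$.

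On the unit circle we have $|\psi|\le1$, and $\psi(e^{i\vartheta})=\exp(is\vartheta+O(\vartheta^2))$ near $\vartheta=0$. Hence $\psi(e^{i\vartheta})^ne^{-il_0\vartheta}\to1$ uniformly for $|\vartheta|\le n^{-3/5}$. The Fejér kernel has mass $O(n^{3/5}/J)\to0$ outside this interval. The value of $\Phi$ therefore tends to 1, and (3) applies. ∎

We apply this lemma to perturbations of the individual attack of [12]. There are eight deterministic local boxes that lose on exactly one pair of inputs. For $a\in\{0,1\}$, let $E_a\in W$ be $\delta/2$ times the sum of the four in which Alice outputs $a$ at $i=0$. Let $E_?$ be $1-4\delta$ times the box with $\delta=0$. Then $P=E_?+E_0+E_1$.

This attack guesses $A^n$ with probability $e^{-nH_{\min}}$. No joint measurement does better, because $\|m\|_\infty\le\|m\|_F$ bounds the guessing probability by $N_F(\rho)^n$, and (5) applies. So $nH_{\min}$ is the min-entropy against all of Eve's attacks.

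Put $t=3\delta/(1-\delta)\in(0,1)$. At a losing entry, the ratios of $(E_?,E_0,E_1)$ to $P$ are $(0,1,0)$ or $(0,0,1)$. At a winning entry, they are a convex combination of $(1-t,t,0)$ and $(1-t,0,t)$.

For a scalar polynomial $\beta$ with $\beta(1)=1$, set
$$\phi_a(\zeta)=\beta(\zeta)E_?+E_a .$$
Then $\psi=(1-4\delta)\beta+4\delta$, so $s\log2=\beta'(1)H_{\rm ind}$. Conditions (a)–(c) hold at losing entries. Put $y=(1-t)\beta(\zeta)$. By convexity and symmetry, at winning entries it suffices to check
$$\text{(a) }|y+t|\le1,\ |y|\le1;\qquad\text{(b) }|y+t|^2+|y|^2\le1;\qquad\text{(c) }|2y+t|\le1 .$$

Let $c_0=1-2^{-1/2}$. Inequality (b) holds at any point where
$$\sqrt2\,|\beta|\le1+c_0t.\tag{8}$$
Indeed, its left side is then at most
$$(\sqrt2|y|+t/\sqrt2)^2+t^2/2\le(1-c_0t^2)^2+t^2/2\le1,$$
where the last step uses $2c_0-c_0^2=1/2$.

*Proof of item 2.* Take $\beta(\zeta)=2\delta+(1-2\delta)\zeta$. Condition (a) is clear. On $|\zeta|=2^{-1/2}$ we have $\sqrt2|\beta|\le1+2\sqrt2\,c_0\delta$, which gives (8).It remains to show that $(1-2\delta)H_{\rm ind}<H_{\min}$. With $r=4\delta$, this says that
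$$h(r)=\tfrac32r-\tfrac12r^2-\log_2(1+r)>0\qquad(0<r<1).$$
This holds because $h(0)=h(1)=0$, $h'(0)>0$, and $h'$ is strictly concave.

*Proof of the upper bound in item 3.* Put $\kappa=\delta/2\le t/6$, and take
$$\beta(\zeta)=\zeta-\kappa(1-\zeta)(1-2\zeta),$$
so that $\beta'(1)=1-\kappa$. For $|z|=1$ and $d=1-z$, we have $|1-\tau d|^2=1-\tau(1-\tau)|d|^2$. Hence
$$|1-\tau d-\sigma d^2|\le1\qquad\text{if }0\le\tau\le1\text{ and }0\le2\sigma\le\tau(1-\tau).\tag{9}$$

For (a), put $\zeta=z$. Then $y+t$ has the form in (9), with $\tau=(1-t)(1-\kappa)$ and $\sigma=2(1-t)\kappa$. The condition of (9) holds because $1-\tau\ge6\kappa$ and $1-\kappa\ge5/6$. Also $|y|\le(1-t)(1+6\kappa)\le1$.

For (c), put $\zeta=z/2$. Then $2y+t$ has the form in (9), with $\tau=(1-t)(1+\kappa)$ and $\sigma=(1-t)\kappa$. The condition holds because $1-\tau\ge5\kappa$.

For (b), put $\zeta=z/\sqrt2$ and $r=\operatorname{Re}z$. Then $\beta=\lambda\zeta$ with $\lambda=1+\kappa(3-2\sqrt2\,r)\ge1$. The left side of (b) equals
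$$(1-t)^2\lambda^2+\sqrt2\,t(1-t)\lambda r+t^2 .$$
Its derivative with respect to $r$ is
$$\sqrt2(1-t)\big[\lambda(t-4\kappa(1-t))-2\sqrt2\,\kappa tr\big]\ge\sqrt2(1-t)(t-4\kappa)>0 .$$
The maximum is therefore at $r=1$, where (8) holds. This completes the proof of Theorem 11. ∎

## VIII. Conclusion

We have determined the exponents of random hashing and of random linear hashing for i.i.d. sources, when Eve holds arbitrary finite-dimensional side information and may use every joint measurement valid on product states. Both exponents are given by the analytic smoothing (1). For CHSH boxes, dual universal$_2$ hashing guarantees a strictly higher key rate than universal$_2$ hashing, and the min-entropy lies strictly between the two rates.

We have not evaluated (1) in closed form for CHSH boxes. For general polytopes, we have shown only an inverse polynomial leak above $H^{\rm D}$. The optimal rate over all hash functions, and the extension to boxes that are not i.i.d., remain open.

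## Appendix A. Proof of Lemma 3

Let $h_1,\dots,h_k$ consist of $k/2$ copies of $h$ and $k/2$ copies of $\bar h$. All are $L$-bounded.

### A. Random functions

For fixed $b$, the variables $\xi_{a,b}$ are independent and centered. They satisfy $\mathrm E|\xi_{a,b}|^j\le1/M$ for $j\ge2$.

Expand the $k$-th moment, and group the tuples $(a_1,\dots,a_k)$ by the partition of $\{1,\dots,k\}$ into blocks of equal entries. Partitions with a singleton contribute zero. A partition into $r$ larger blocks contributes at most $(L/M)^r$ in modulus. There are at most $2^{kr}$ such partitions. The moment is therefore at most $\sum_{r\ge1}(2^kL/M)^r\le1$.

### B. A sum over a linear code

For a subspace $C\subset\mathbb F_q^k$, put
$$\Lambda(C)=\sum\prod_{i=1}^kh_i(a_i).$$
The sum runs over the $n\times k$ matrices whose rows all lie in $C$, and $a_i$ denotes the $i$-th column. We claim that
$$|\Lambda(C)|\le L^{\dim C}.\tag{10}$$
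An *information set* is a set of coordinates onto which $C$ projects bijectively.

First suppose that $C$ has two disjoint information sets. Bound the factors outside them by 1, and apply the Cauchy–Schwarz inequality to the two remaining products. This proves (10), even with moduli inside the sum.

Next suppose that $C^\perp$ has two disjoint information sets, each of size $s=k-\dim C$. Poisson summation turns $\Lambda(C)$ into $q^{-ns}$ times the corresponding sum of $\prod_i\hat h_i$ over $C^\perp$. Since $\|\hat h_i\|_2^2\le q^nL$ and $\|\hat h_i\|_\infty\le L$, the same argument gives
$$|\Lambda(C)|\le q^{-ns}(q^nL)^sL^{k-2s}=L^{\dim C}.$$
Translating all the matrices by a fixed matrix only introduces phases, so the bound holds for translated sums too.

For general $C$, let $r(T)$ be the dimension of its projection onto the coordinates in $T$. This is the rank function of a matroid whose bases are the information sets. Edmonds' theorems [22] state the following for a matroid with ground set $G$ and rank function $r$:

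- It has two disjoint bases if $|G\setminus T|\ge2(r(G)-r(T))$ for all $T\subset G$.
- It is covered by two independent sets if $|T|\le2r(T)$ for all $T\subset G$.

Choose $S$ to maximize $|S|-2r(S)$. Comparing $S$ with its subsets shows that the projection $C|_S$ has two disjoint information sets.

Let $C_0$ consist of the codewords that vanish on $S$, restricted to $S^c$. Its rank function is $r(S\cup T)-r(S)$, which is at least $|T|/2$ by the maximality of $S$. So two information sets of $C_0$ cover $S^c$. Their complements in $S^c$ are disjoint information sets of $C_0^\perp$.

Now fix the columns in $S$. The sum over the remaining columns is a translated sum over $C_0$, so its modulus is at most $L^{\dim C_0}$. Summing the moduli over the columns in $S$ costs a factor of at most $L^{r(S)}$. Since $r(S)+\dim C_0=\dim C$, this proves (10).

### C. Random matrices

Put $X_b=\sum_a1[Fa=b]\,h(a)$. For a matrix with columns $a_1,\dots,a_k$, let $C(a)\subset\mathbb F_q^k$ be the span of its rows and the all-one vector $\mathbf 1$. Then
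$$\frac1M\sum_b\Pr[Fa_1=\dots=Fa_k=b]=M^{-\dim C(a)} .$$
Möbius inversion on the lattice of subspaces containing $\mathbf 1$ gives
$$\frac1M\sum_b\mathrm E|X_b|^k=\sum_{\mathbf 1\in C'\subset C}M^{-\dim C}\mu(C',C)\,\Lambda(C').$$
Here $|\mu(C',C)|=q^{j(j-1)/2}$ with $j=\dim C-\dim C'$.

There are at most $q^{kr}$ subspaces $C$ of dimension $r$, and each has at most $q^{r^2}$ subspaces. By (10) and $L\ge1$, the sum is at most
$$\sum_{r=1}^kq^{5kr/2}(L/M)^r\le\sum_{r\ge1}q^{-kr/2}\le1 .$$
Finally, $\sum_a\xi_{a,b}h(a)=X_b-\hat h(0)/M$, and $|\hat h(0)|/M\le1$. Minkowski's inequality completes the proof. ∎

## Appendix B. Proof of Lemma 6

Constants denoted by $C$ may change from line to line. They do not depend on $n$ or on $R\in[0,R_0]$.

### A. Construction of a polynomial

Identify $\mathcal S$ with $\mathbb C^{d+1}$ so that $\rho=(1,0,\dots,0)$, and let $|\cdot|$ be the Euclidean norm. Put $\Theta=\Psi_R^\star/\Psi_R^\star(\rho)$. By Lemma 1, $\Theta(v)$ is comparable to $|v|$. Moreover, $\Theta^n$ varies by at most a constant factor on any ball of radius $1/n$ centered at a unit vector.

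We use Hörmander's estimate [18, Theorem 4.4.2]. If $\varphi$ is plurisubharmonic on $\mathbb C^d$ and $\alpha$ is a $\bar\partial$-closed $(0,1)$-form with $\int|\alpha|^2e^{-\varphi}<\infty$, then $\bar\partial h=\alpha$ has a solution with
$$\int|h|^2e^{-\varphi}(1+|y|^2)^{-2}\,dy\le\int|\alpha|^2e^{-\varphi}\,dy .$$

Take
$$\varphi(y)=2(n-1)\log\Theta(1,y)+2d\log|y|,$$
which is plurisubharmonic by Lemma 1. Let $0\le\eta\le1$ be a smooth cutoff that equals 1 for $|y|\le1/(2n)$, vanishes for $|y|\ge1/n$, and satisfies $|\bar\partial\eta|\le Cn$. For $\alpha=\bar\partial\eta$, the right side of the estimate is at most $Cn^2$.

The function $G=\eta-h$ is entire, so $h$ is smooth. Since $|y|^{-2d}$ is not integrable at the origin, $h(0)=0$. Thus $G(0)=1$. Using $(1+|y|^2)^{-d}\le|y|^{-2d}$, we obtain
$$\int|G(y)|^2\,\Theta(1,y)^{-2(n-1)}(1+|y|^2)^{-d-2}\,dy\le Cn^2.\tag{11}$$
In particular, $G$ is square integrable against $(1+|y|^2)^{-n-d-1}$. Monomials are orthogonal for this radial weight, so $G$ is a polynomial of degree at most $n$.

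Let $p$ be the homogeneous polynomial of degree $n$ with $p(1,y)=G(y)$. Then $p(\rho)=1$. The function $|p|^2\Theta^{-2n}$ is invariant under complex scaling. By (11), its integral against the Fubini–Study measure, which is proportional to $(1+|y|^2)^{-d-1}dy$, is at most $Cn^2$. The same bound therefore holds for its Lebesgue integral over $|v|\le2$.

For $|v|=1$, the sub-mean value inequality on the ball of radius $1/n$ gives $|p(v)|^2\le Cn^{2d+4}\Theta(v)^{2n}$. Homogeneity extends this to all $v$. After multiplying $p$ by a positive number and using $\Psi_R^\star\le N_R^\star$, we have
$$|p(v)|\le N_R^\star(v)^n\ \text{ for all }v,\qquad p(\rho)\ge n^{-C}\Psi_R^\star(\rho)^n.\tag{12}$$

### B. From the polynomial to a witness

Let $\phi$ be the symmetric linear functional on $\mathcal S^{\otimes n}$ with $\phi(v^{\otimes n})=p(v)$. We use a polarization estimate of the kind in [25].

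Suppose that $v_1,\dots,v_n$ lie in the unit ball of one of the weighted norms defining $N_R^\star$. Suppose also that they take only the values $v^{(1)},\dots,v^{(J)}$, with multiplicities $n_1,\dots,n_J$. By (12),
$$\Big|p\Big(\sum_jz_j\frac{n_j}nv^{(j)}\Big)\Big|\le1\qquad\text{whenever all }|z_j|=1 .$$
The coefficient of $\prod_jz_j^{n_j}$ in this polynomial is
$$\frac{n!}{\prod_jn_j!}\prod_j\Big(\frac{n_j}n\Big)^{n_j}\,\phi(v_1\otimes\cdots\otimes v_n).$$
The scalar factor is the probability of a type class under its own type, which is at least $(n+1)^{-J}$. Cauchy's estimate gives
$$|\phi(v_1\otimes\cdots\otimes v_n)|\le(n+1)^J.\tag{13}$$

Fix a product $x=x_1\otimes\cdots\otimes x_n$ of vertices. We apply (13) three times.

1. Take $v_i=1_{\{a_i\}}\otimes x_i$. This gives $\|\phi_x\|_\infty\le(n+1)^{q\nu}$.

2. In case D, take $v_i=e^{-R}\chi(c_i\,\cdot)\otimes x_i$. Characters have $F$-norm 1, so $\|\hat\phi_x\|_\infty\le(n+1)^{q\nu}e^{nR}$.

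3. For each vertex $y$, choose an independent uniformly random unit vector $m_y\in\mathbb C^q$, and take $v_i=e^{-R/2}m_{x_i}\otimes x_i$. This gives
$$\Big|\sum_a\phi_x(a)\prod_im_{x_i}(a_i)\Big|\le(n+1)^\nu e^{nR/2}.$$
If $y$ occurs $n_y$ times in $x$, then $\phi_x$ lies in $\bigotimes_y\operatorname{Sym}^{n_y}(\mathbb C^q)$. The dimension of this space is at most $(n+1)^{q\nu}$. By Schur's lemma, the mean square of the left side equals $\|\phi_x\|_2^2$ divided by this dimension. Since $q\ge2$, we get $\|\phi_x\|_2\le(n+1)^{q\nu}e^{nR/2}$.

Thus $(n+1)^{-q\nu}\phi$ is a witness of size $e^{nR}$. By (12), it has the required value. ∎

## References

[1] M. Hayashi, "Large deviation analysis for quantum security via smoothing of Rényi entropy of order 2," *IEEE Trans. Inf. Theory* 60 (2014); arXiv:1202.0322.

[2] C. H. Bennett, G. Brassard, C. Crépeau and U. M. Maurer, "Generalized privacy amplification," *IEEE Trans. Inf. Theory* 41 (1995).

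[3] R. Renner, *Security of Quantum Key Distribution*, Ph.D. thesis, ETH Zurich, 2005.

[4] T. Tsurumaru and M. Hayashi, "Dual universality of hash functions and its applications to quantum cryptography," *IEEE Trans. Inf. Theory* 59 (2013).

[5] F. Dupuis, "Privacy amplification and decoupling without smoothing," *IEEE Trans. Inf. Theory* 69 (2023).

[6] B. Regula and H.-C. Cheng, "Sharp one-shot bounds and optimal exponents of universal randomness extraction," arXiv:2611.33270.

[7] H.-C. Cheng, L. Gao, S.-B. Li and H. Qiu, "Exponential analysis for trace-distance errors in quantum information theory," arXiv:2611.34468.

[8] J. Barrett, L. Hardy and A. Kent, "No signaling and quantum key distribution," *Phys. Rev. Lett.* 95 (2005).

[9] Ll. Masanes, "Universally composable privacy amplification from causality constraints," *Phys. Rev. Lett.* 102 (2009).

[10] Ll. Masanes, R. Renner, M. Christandl, A. Winter and J. Barrett, "Full security of quantum key distribution from no-signaling constraints," *IEEE Trans. Inf. Theory* 60 (2014).

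[11] E. Hänggi, R. Renner and S. Wolf, "Efficient device-independent quantum key distribution," *EUROCRYPT 2010*.

[12] A. Acín, N. Gisin and Ll. Masanes, "From Bell's theorem to secure quantum key distribution," *Phys. Rev. Lett.* 97 (2006); A. Acín, S. Massar and S. Pironio, "Efficient quantum key distribution secure against no-signalling eavesdroppers," *New J. Phys.* 8 (2006).

[13] E. Hänggi, R. Renner and S. Wolf, "The impossibility of non-signaling privacy amplification," arXiv:0906.4760.

[14] M. Fitzi, E. Hänggi, V. Scarani and S. Wolf, "The non-locality of $n$ noisy Popescu–Rohrlich boxes," *J. Phys. A* 43 (2010).

[15] B. Regula and M. Tomamichel, "Rethinking quantum smooth entropies: Tight one-shot analysis of quantum privacy amplification," arXiv:2603.04493.

[16] L. Lami, C. Palazuelos and A. Winter, "Ultimate data hiding in quantum mechanics and beyond," arXiv:1703.03392.

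[17] E. A. Poletsky, "Plurisubharmonic functions as solutions of variational problems," *Proc. Sympos. Pure Math.* 52, Part 1 (1991).

[18] L. Hörmander, *An Introduction to Complex Analysis in Several Variables*, 3rd ed., North-Holland, 1990.

[19] J. Siciak, "Extremal plurisubharmonic functions in $\mathbb C^n$," *Ann. Polon. Math.* 39 (1981).

[20] J.-P. Kahane, *Some Random Series of Functions*, 2nd ed., Cambridge University Press, 1985.

[21] N. Linial and J. Mosheiff, "On the weight distribution of random binary linear codes," *Random Structures Algorithms* 56 (2020).

[22] J. Edmonds, "Minimum partition of a matroid into independent subsets" and "Lehman's switching game and a theorem of Tutte and Nash-Williams," *J. Res. Nat. Bur. Standards* 69B (1965).

[23] J. Bergh and J. Löfström, *Interpolation Spaces*, Springer, 1976.

[24] I. Csiszár, "Linear codes for sources and source networks: Error exponents, universal coding," *IEEE Trans. Inf. Theory* 28 (1982).

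[25] V. Dimant, D. Galicer and J. T. Rodríguez, "The polarization constant of finite dimensional complex spaces is one," *Math. Proc. Cambridge Philos. Soc.* 172 (2022).
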